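# Group Envy-Free and Weakly Efficient Random Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Vakarova (2026) showed that a weakly Pareto efficient, envy-free lottery exists when the feasible set is compact, metrizable and invariant under permutations of the finitely many agents, and utilities are continuous and concave. We prove that under the same hypotheses the lottery can be chosen *group envy-free*: no group can make all its members strictly better off by taking the bundles of an equally large group and sharing them out, intact, after the draw. Groups may overlap and may be fractional. Concavity can be weakened to convexity of preferences.

Group envy-freeness is equivalent to equilibrium at common prices and equal incomes in a market for contingent claims on the bundles. The existence theorem extends to economies that also contain a cake and, under free disposal, to unequal entitlements.

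If groups may also break bundles up, no constant-factor version of the theorem holds, even for three agents with monotone valuations over five goods. For monotone submodular valuations over finitely many goods, however, there is an envy-free and Pareto efficient lottery at which no group can more than triple every member's expected utility by re-bundling the goods of an equally large group.

## 1. Introduction

Since Foley (1967) and Varian (1974), the standard way to reconcile fairness with efficiency has been a market with equal incomes. Such a market rules out more than envy between individuals. Two groups of equal size have equal purchasing power, so neither can make all its members better off with what the other has bought. Hylland and Zeckhauser (1979), henceforth HZ, carried this construction over to lotteries that give each agent one object.

When agents receive bundles, individual lotteries that clear the market in expectation need not be jointly feasible. Cole and Tao (2021) and Vakarova (2026) avoid this difficulty by searching over welfare weights instead of prices. Vakarova's theorem covers every compact, metrizable, permutation-invariant feasible set and all continuous concave utilities.

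These theorems give no protection to groups, and the loss can be large. In Example 1 below, a lottery is envy-free and Pareto efficient, yet half of the $n$ agents could each multiply their utility by $n/2$ using the bundles of the other half. In Vakarova's airport application, an alliance of airlines could likewise have a strong complaint about a rival alliance's schedules although no single airline envies another.

This paper shows that protection for groups can be restored with no additional assumption. There are three main contributions.

1. **Existence (Theorem 4.5).** On every compact, metrizable, permutation-invariant feasible set, and for all continuous convex preferences, some weakly Pareto efficient lottery is group envy-free. With concave utilities it can be chosen as a limit of Pareto efficient lotteries. With a finite feasible set and expected utility it can be chosen Pareto efficient. Restricting to groups of one gives the theorems of Vakarova and of Cole and Tao.

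2. **Prices (Theorems 5.1 and 5.2).** In the same setting, a lottery is group envy-free if and only if it is an equal-income equilibrium of a market for contingent claims, with the same prices for everyone. For finite feasible sets, a weakly efficient equilibrium exists whose prices depend only on a bundle and on the unordered division that contains it.

3. **Re-bundling (Proposition 5.5 and Theorem 5.6).** Our groups reassign bundles but do not break them up. This restriction cannot be removed for general valuations, even up to a constant factor. For monotone submodular valuations over finitely many goods, exact envy-freeness and Pareto efficiency are compatible with a factor-3 guarantee against re-bundling between groups of equal size.

The proof of existence also searches over welfare weights, but it does not label them by an agent who is free of envy. It raises the weights of the agents who object and lowers the weights of those whose bundles are requested. Any mixture of objections can be carried out with small probability, at a cost only to agents of whom more is requested than they request. At a fixed point those agents have the lowest weight. A remaining objection would therefore increase weighted welfare, which is impossible.

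Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the existence theorem. Section 5 contains the applications, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2. Literature review

The closest results are those of Cole and Tao (2021) and Vakarova (2026). Cole and Tao obtain an envy-free and Pareto efficient lottery for finite permutation-invariant feasible sets and expected utility. Caragiannis, Hansen and Rathi (2023) simplify their proof and place the problem in PPAD. Vakarova, building on Echenique, Miralles and Zhang (2021), treats compact feasible sets and concave utilities, with weak efficiency. These papers concern envy between individuals. We take from them, and ultimately from Negishi (1960), the search over welfare weights. As in Cole and Tao, our weights stay bounded away from zero during the fixed-point step.

Budish, Che, Kojima and Milgrom (2013) extend the HZ market to constraints under which a Birkhoff–von Neumann theorem holds. Becker, Brandt and Rammohan (2026) extend it, for unit demand, to continuous convex preferences that need not be transitive. They also show that full efficiency is incompatible with envy-freeness on that domain, so weak efficiency cannot be replaced by full efficiency in our most general statement. Our assumptions on preferences are in the tradition of Shafer and Sonnenschein (1975).

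For combinatorial assignment, Echenique, Erlanson and Vakarova (2026) treat the whole lottery as a public good and support envy-free efficient lotteries by personalized Lindahl prices. In our market the distribution of divisions is chosen publicly, and the bundles within a division are traded at common prices. This resembles Foley's (1967) public competitive equilibrium. Braverman (2021) relates welfare weights to HZ prices through VCG payments.

Coalition fairness appears in Varian (1974), and Berliant, Thomson and Dunz (1992) prove the existence of group envy-free divisions of land. In both, a group may re-divide the other group's resources freely. Section 5.4 shows that this stronger requirement cannot be met in Vakarova's setting. Zhou (1992) compares an individual's bundle with group averages. Fractional coalitions and their connection with prices are due to Aubin (1979), and Basile, Graziano and Tarantino (2016) apply them to fairness in exchange economies.

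For indivisible goods, Conitzer, Freeman, Shah and Vaughan (2019) define fairness between groups of different sizes. Freeman, Shah and Vaish (2020) obtain it ex ante for additive valuations. Panchapakesan and Vaish (2026) use circulations of pairwise envy comparisons to obtain individually envy-free lotteries with ex-post guarantees. Both those circulations and our mixtures of objections extend Varian's observation that a cycle of envy yields a Pareto improvement.

## 3. Set Up

#### The space of feasible random allocations

The agents are $N=\{1,\dots,n\}$, and bundles lie in a compact metric space $Y$. The set $X\subset Y^n$ of feasible deterministic allocations is nonempty and compact. It is **permutation-invariant**: $(x_{\sigma(1)},\dots,x_{\sigma(n)})\in X$ for every $x\in X$ and every permutation $\sigma$. These are Vakarova's assumptions. Her examples include multi-unit assignment, time slots over an infinite horizon, and differentiated goods.

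A **random allocation**, or lottery, is a Borel probability measure $p\in\Delta(X)$. Agent $i$ consumes the marginal $p^i\in\Delta(Y)$. Spaces of probability measures carry the weak-* topology. We identify $\Delta(N)$ with the simplex in $\mathbb R^n$ with vertices $e_1,\dots,e_n$.

#### Preferences

Agent $i$ has a strict preference $\succ_i$ on $\Delta(Y)$. We call a strict preference on a convex set **regular** if it is irreflexive, its graph is relatively open, and every set $\{c':c'\succ_i c\}$ is convex. Preferences are assumed regular throughout.

Every continuous quasi-concave utility $U_i$, and so every continuous concave one, defines a regular preference. **Expected utility** means $U_i(c)=\int u_i\,dc$ with $u_i$ continuous.

### 3.1 Definitions

A lottery $p$ is **weakly Pareto efficient** (wPE) if no $q\in\Delta(X)$ has $q^i\succ_i p^i$ for all $i$. When preferences come from utilities, $p$ is **Pareto efficient** (PE) if no lottery raises one utility without lowering another. It is **envy-free** if $p^j\succ_i p^i$ holds for no $i,j$.

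A **claim** is a Borel map $k:X\to\Delta(N)$. When $x$ is drawn, the holder of $k$ receives $x_j$ with probability $k_j(x)$. Under $p$ this yields $k[p]\in\Delta(Y)$, where
$$\int f\,dk[p]=\int\sum_j k_j(x)f(x_j)\,dp(x).$$
The constant claim $e_j$ yields $p^j$.

**Definition 3.1.** A lottery $p$ is **group envy-free** if there are no $\alpha,\beta\in\Delta(N)$ and claims $k^1,\dots,k^n$ such that
$$\sum_i\alpha_i k^i(x)=\beta\quad\text{for all }x\in X \tag{1}$$
and $k^i[p]\succ_i p^i$ whenever $\alpha_i>0$.

Here $\alpha$ is the composition of the envious group and $\beta$ is that of the envied group. Condition (1) says that, after every draw, the first group shares out exactly what the second holds per head. Three cases illustrate the definition.

- With $\alpha=e_i$ and $\beta=e_j$, it gives envy-freeness.
- With $\alpha=e_i$ and arbitrary $\beta$, it says that $i$ prefers no mixture of the agents' lotteries to her own.
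- With $\alpha,\beta$ uniform on sets $S,T$ of equal size, it covers every way of matching the bundles of $T$ to the members of $S$. The matching may be random and may depend on the draw.

*Example 1 (envy-freeness and efficiency do not suffice).* Let $n=2h\geq4$. The objects are $w_1,\dots,w_h$ and $h$ copies of $w_0$, and each agent receives one. Agent $i\in S=\{1,\dots,h\}$ values $w_i$ at $1$, $w_0$ at $1/h$, and the rest at $0$. Agents in $T=N\setminus S$ value $w_0$ at $0$ and every other object at $1$.

Give $w_0$ to each member of $S$, and give the other objects to $T$ in uniformly random order. With expected utility this lottery is envy-free. It is PE, because the members of $T$ keep their utility only if they keep all of $w_1,\dots,w_h$. Yet the bundles of $T$ would raise the utility of every member of $S$ from $1/h$ to $1$.

*Example 2 (all members must gain strictly).* Three expected-utility agents share one $w_1$ and two copies of $w_0$, one object each. Agents 1 and 2 prefer $w_1$, and agent 3 prefers $w_0$. In any envy-free lottery, agent 2 receives $w_1$ with probability at least $1/3$. Hand the bundles of $\{1,2\}$ to $\{1,3\}$, always giving agent 3 a copy of $w_0$. Agent 1 gains and agent 3 does not lose. So if Definition 3.1 allowed indifferent members, no lottery would satisfy it here.

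## 4. Existence result

The argument is used several times in Section 5, so we first work in an abstract economy. Let $K$ (allocations) and $A$ (individual shares) be nonempty compact convex subsets of Hausdorff locally convex spaces. An allocation $a\in K$ gives agent $i$ a share $a^i\in A$ that is continuous and affine in $a$. Preferences are defined on $A$, and efficiency is relative to $K$. The main case is $K=\Delta(X)$ and $A=\Delta(Y)$.

Fix entitlements $m\in\mathbb R^n_{++}$. Outside Section 5.2 we only need $m=(1,\dots,1)$. A pair $(\alpha,\beta)\in\mathbb R^n_+\times\mathbb R^n_+$ is **admissible** if $m\cdot\beta\le m\cdot\alpha$. We read $\alpha_i$ as the amount that $i$ requests and $\beta_i$ as the amount requested of her. Write $r^+=\max(r,0)$ and $r^-=(-r)^+$.

### 4.1 Choosing the welfare weights

We use the theorem of Fan (1952) and Glicksberg (1952): a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values.

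**Lemma 4.1.** Let each $V_i:K\times A\to\mathbb R$ be continuous and concave in its second argument, with $V_i(a,a^i)=0$. Let $\alpha,\beta:K\to\mathbb R^n_+$ be continuous, with $(\alpha(a),\beta(a))$ always admissible. Suppose there are constants $\eta,M>0$ such that for every $a\in K$, some $\varepsilon>0$ and $b\in K$ satisfy
$$V_i(a,b^i)\ge\varepsilon\big[\eta\,\alpha_i(a)-M(\beta_i(a)-\alpha_i(a))^+\big]\quad\text{for all }i. \tag{2}$$
Then there are $a\in K$ and $\lambda\in\mathbb R^n_{++}$ such that $\alpha(a)=0$ and $\sum_i\lambda_iV_i(a,b^i)\le0$ for all $b\in K$.

*Proof.* Put $\rho=\max_i m_i/\min_i m_i$ and $\Lambda=1+\rho M/\eta$. On $K\times[1,\Lambda]^n$ consider
$$(a,\lambda)\ \mapsto\ \operatorname*{arg\,max}_{b\in K}\sum_i\lambda_iV_i(a,b^i)\ \times\ \operatorname*{arg\,max}_{\lambda'\in[1,\Lambda]^n}\lambda'\cdot(\alpha(a)-\beta(a)).$$
Both objectives are jointly continuous and are concave in the variable being chosen. The correspondence therefore has a closed graph and nonempty convex values. Let $(a,\lambda)$ be a fixed point. Since $V_i(a,a^i)=0$, we have $\sum_i\lambda_iV_i(a,b^i)\le0$ for all $b$.

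Write $\alpha=\alpha(a)$ and $d=\alpha(a)-\beta(a)$. Then $\lambda_i=\Lambda$ if $d_i>0$, and $\lambda_i=1$ if $d_i<0$. Admissibility gives $\sum_i d_i^-\le\rho\sum_i d_i^+$, and clearly $\alpha_i\ge d_i^+$. Multiplying (2) by $\lambda_i/\varepsilon$ and summing gives
$$0\ \ge\ \eta\sum_i\lambda_i\alpha_i-M\sum_i d_i^-\ \ge\ \eta\sum_i\alpha_i+\big(\eta(\Lambda-1)-\rho M\big)\sum_i d_i^+\ =\ \eta\sum_i\alpha_i.$$
Hence $\alpha=0$. ∎

### 4.2 Families of objections

Let $\mathcal O$ be an index set in which every $s$ carries an admissible pair $(\alpha^s,\beta^s)$ with $\alpha^s\ne0$. A **mixture** is a finitely supported vector $t\in\mathbb R_+^{\mathcal O}$. For a mixture $t$, put
$$\alpha(t)=\sum_s t_s\alpha^s,\qquad \beta(t)=\sum_s t_s\beta^s,$$
$$D_i(t)=(\beta_i(t)-\alpha_i(t))^+,\qquad \kappa_i(t)=1-\max(\alpha_i(t),\beta_i(t)).$$
The pair $(\alpha(t),\beta(t))$ is admissible, and $\alpha_i(t)+D_i(t)+\kappa_i(t)=1$.

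When preferences come from continuous concave utilities $U_i$, let $W$ be the set of allocations that maximize $\sum_i\lambda_iU_i(a^i)$ for some $\lambda\in\mathbb R^n_{++}$. Every point of $W$ is PE. The wPE allocations form a closed set, so every point of the closure $\overline W$ is wPE.

**Proposition 4.2.** Let the $U_i$ be continuous and concave, and let $G_i^s:K\to\mathbb R$ be continuous. Suppose there is $M>0$ such that for every $a\in K$ and every mixture $t$, some $\varepsilon>0$ and $b\in K$ satisfy
$$U_i(b^i)-U_i(a^i)\ge\varepsilon\Big[\sum_s t_s\alpha_i^sG_i^s(a)-MD_i(t)\Big]\quad\text{for all }i. \tag{3}$$
Then there is $a\in\overline W$ such that, for every $s$, some $i$ with $\alpha_i^s>0$ has $G_i^s(a)\le0$.

*Proof.* Otherwise the open sets $O_s=\{a:G_i^s(a)>0\text{ whenever }\alpha_i^s>0\}$ cover the compact set $\overline W$. Choose finitely many continuous functions $\theta_s:K\to[0,1]$ that sum to $1$ on $\overline W$, with the closed support of $\theta_s$ inside $O_s$. By compactness there is $\eta>0$ such that $G_i^s\ge\eta$ on $\operatorname{supp}\theta_s$ whenever $\alpha_i^s>0$.

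Apply Lemma 4.1 to $V_i(a,c)=U_i(c)-U_i(a^i)$ and the maps $a\mapsto\alpha(\theta(a))$ and $a\mapsto\beta(\theta(a))$. Condition (2) follows from (3) with $t=\theta(a)$. We obtain $a\in W$ with $\alpha(\theta(a))=0$. Then $\theta(a)=0$, a contradiction. ∎

**Definition 4.3.** An **objection** $s$ consists of an admissible pair $(\alpha^s,\beta^s)$ with $\alpha^s\neq0$ and continuous maps $R_1^s,\dots,R_n^s:K\to A$. It **succeeds** at $a$ if $R_i^s(a)\succ_i a^i$ whenever $\alpha_i^s>0$.

A family $\mathcal O$ of objections **can be settled** if, for every $a\in K$ and every mixture $t$ with all $\kappa_i(t)\ge0$, there are $b\in K$ and $c^1,\dots,c^n\in A$ with
$$b^i=\sum_s t_s\alpha_i^sR_i^s(a)+D_i(t)\,c^i+\kappa_i(t)\,a^i\quad\text{for all }i. \tag{4}$$

In (4) every request is granted. An agent of whom more is requested than she requests receives an arbitrary share $c^i$ for the difference.

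**Proposition 4.4.** Suppose preferences are regular and $\mathcal O$ can be settled. Then there is a wPE allocation at which no objection in $\mathcal O$ succeeds. With continuous concave utilities it can be chosen in $\overline W$.

*Proof.* Let $V_1,\dots,V_n$ be continuous and concave in the second argument, with $V_i(a,a^i)=0$, and let $M>0$ bound every $|V_i|$. Given $a$ and any mixture $t$, apply (4) to $\varepsilon t$ for small $\varepsilon>0$. Concavity gives
$$V_i(a,b^i)\ge\varepsilon\Big[\sum_s t_s\alpha_i^sV_i(a,R_i^s(a))-MD_i(t)\Big]\quad\text{for all }i. \tag{5}$$
For concave utilities, take $V_i(a,c)=U_i(c)-U_i(a^i)$. The result then follows from Proposition 4.2 with $G_i^s(a)=V_i(a,R_i^s(a))$.

For regular preferences, suppose the conclusion fails. Let $O_s$ be the set where $s$ succeeds. For $b\in K$, let $O_b=\{a:b^i\succ_i a^i\text{ for all }i\}$. These open sets cover $K$. Take a finite subcover and a continuous partition of unity $(\theta_s,\theta_b)$ whose closed supports lie in the corresponding sets.

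Fix $i$. Let $\Gamma_i\subset K\times A$ consist of

- the pairs $(a,R_i^s(a))$ with $a\in\operatorname{supp}\theta_s$ and $\alpha_i^s>0$, and
- the pairs $(a,b^i)$ with $a\in\operatorname{supp}\theta_b$.

The set $\Gamma_i$ is compact. Each section $\Gamma_i(a)=\{c:(a,c)\in\Gamma_i\}$ is a finite set of shares that $i$ prefers to $a^i$. By regularity, its convex hull does not contain $a^i$. Strict separation gives a continuous linear functional $g$ with $g(c-a^i)>1$ for all $c\in\Gamma_i(a)$. If the section is empty, take $g=0$.

The allocations at which this $g$ fails to have that property form the projection of the compact set $\{(\tilde a,c)\in\Gamma_i:g(c-\tilde a^i)\le1\}$. So $g$ works on an open neighbourhood of $a$. Cover $K$ by finitely many such neighbourhoods, with functionals $g_l$ and a subordinate partition of unity $\chi_l$, and set
$$V_i(a,c)=\sum_l\chi_l(a)\,g_l(c-a^i).$$
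This function is continuous, is affine in $c$, vanishes at $c=a^i$, and exceeds $1$ on $\Gamma_i$.

Let $t(a)$ be the mixture $(\theta_s(a))_s$. By (5), the maps $\alpha(t(a))$ and $\beta(t(a))$ satisfy (2) with $\eta=1$. Lemma 4.1 gives $a$ and $\lambda\in\mathbb R^n_{++}$ such that every $\theta_s(a)$ is zero and $\sum_i\lambda_iV_i(a,b^i)\le0$ for all $b$. But then $\theta_b(a)>0$ for some $b$, so $V_i(a,b^i)>1$ for every $i$. This is a contradiction. ∎

### 4.3 Existence theorem

**Theorem 4.5.** Let $Y$ be a compact metric space, let $X\subset Y^n$ be nonempty, compact and permutation-invariant, and let preferences be regular.

1. There is a weakly Pareto efficient and group envy-free lottery.
2. If preferences come from continuous concave utilities, it can be chosen as a limit of Pareto efficient lotteries.
3. If $X$ is finite and agents have expected utility, it can be chosen Pareto efficient.

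*Proof.* Take $K=\Delta(X)$ and $A=\Delta(Y)$. For each $\alpha^s,\beta^s\in\Delta(N)$ and each tuple of *continuous* claims $k^{s,1},\dots,k^{s,n}$ satisfying (1), form the objection $R_i^s(p)=k^{s,i}[p]$. These maps are weak-* continuous, since $\sum_jk_j(x)f(x_j)$ is continuous in $x$ when $k$ and $f$ are.

*Step 1: this family can be settled.* Fix $p$ and a mixture $t$ with all $\kappa_i(t)\geq0$, and drop $t$ from the notation. We have $\sum_i\alpha_i=\sum_i\beta_i$, and hence $\sum_iD_i=\sum_j(\alpha_j-\beta_j)^+$. Choose $\gamma\in\Delta(N)$ with $\gamma_j\sum_iD_i=(\alpha_j-\beta_j)^+$ for all $j$. Then
$$\beta_j+\gamma_j\sum_iD_i+\kappa_j=1\quad\text{for all }j. \tag{6}$$
Let $Q(x)$ be the $n\times n$ matrix whose $i$th row is
$$\sum_s t_s\alpha_i^s\,k^{s,i}(x)+D_i\,\gamma+\kappa_i\,e_i.$$
Its entries are nonnegative, and row $i$ sums to $\alpha_i+D_i+\kappa_i=1$. Its columns sum to $1$ by (1) and (6).

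By the Birkhoff–von Neumann theorem, such a doubly stochastic matrix is a convex combination of permutation matrices. The coefficients $\omega_\sigma(x)$ can be taken Borel in $x$. Indeed, by Carathéodory's theorem the doubly stochastic matrices form a finite union of simplices with permutation matrices as vertices. Use barycentric coordinates in the first simplex that contains $Q(x)$.

Now draw $x$ from $p$, draw $\sigma$ with probability $\omega_\sigma(x)$, and give $x_{\sigma(i)}$ to agent $i$. By permutation invariance this defines a lottery $b\in\Delta(X)$. Given $x$, we have $\sigma(i)=j$ with probability $Q_{ij}(x)$. So (4) holds with $c^i=\sum_j\gamma_jp^j$.

*Step 2: from continuous to Borel claims.* Proposition 4.4 gives a wPE lottery $p$ at which none of these objections succeeds. Suppose that $\alpha,\beta$ and Borel claims $k=(k^1,\dots,k^n)$ violate Definition 3.1 at $p$. The map $k$ takes values in the polytope
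$$\Pi=\Big\{(v^1,\dots,v^n)\in\Delta(N)^n:\sum_i\alpha_iv^i=\beta\Big\}.$$
Approximate $k$ in $L^1(p)$ by continuous maps into $\mathbb R^{n\times n}$, and compose them with the nearest-point projection onto $\Pi$. The projection is 1-Lipschitz and fixes $\Pi$. We therefore obtain continuous claims that satisfy (1) and converge to $k$ in $L^1(p)$.

The lotteries they yield converge to the $k^i[p]$ in total variation, and hence weak-*. Since preferences have open graphs, some continuous objection succeeds at $p$. This contradiction proves part 1.

*Step 3: efficiency.* With concave utilities, Proposition 4.4 lets us take $p\in\overline W$, which proves part 2. With finite $X$ and expected utility, $W$ is a union of faces of the simplex $\Delta(X)$. There are finitely many faces, so $\overline W=W$. This proves part 3. ∎

## 5. Applications

### 5.1 Pseudo-markets with equal incomes

Given $p$, a **price system** is a $p$-integrable map $\pi:X\to\mathbb R^n_+$. The number $\pi_j(x)$ is the price of receiving the $j$th bundle when $x$ is drawn. A claim $k$ costs
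$$\langle\pi,k\rangle=\int\pi(x)\cdot k(x)\,dp(x),$$
whoever buys it.

**Theorem 5.1.** Under the assumptions of Section 3, a lottery $p$ is group envy-free if and only if there is a price system $\pi$ such that, for every agent $i$ and every claim $k$,
$$\langle\pi,e_i\rangle\le1,\qquad\text{and}\qquad k[p]\succ_i p^i\ \Longrightarrow\ \langle\pi,k\rangle>1.$$

The proof is in the Appendix. Together with Theorem 4.5, it shows that some wPE lottery gives every agent a best claim in one common budget set. Efficiency comes from Theorem 4.5 and is not implied by the price conditions.

For finite $X$ the prices need not refer to the agents' labels. A **division** $o$ is an orbit of $X$ under permutations, that is, an unordered list of $n$ bundles. Let $P$ be the set of pairs $(o,y)$ such that $y$ appears in $o$. The **holdings** available under $p$ are
$$\mathcal H(p)=\Big\{r\in\mathbb R^P_+:\sum_y r(o,y)=p(o)\text{ for every }o\Big\}.$$
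A holding $r$ yields the lottery $\hat r(y)=\sum_o r(o,y)$. Agent $j$'s own holding is $z^j(p)(o,y)=p\{x\in o:x_j=y\}$.

**Theorem 5.2.** Let $X$ be finite and permutation-invariant, and let preferences be regular. There are a wPE lottery $p$ and prices $\pi\in\mathbb R^P_+$ such that, for every $i$,
$$\pi\cdot z^i(p)\le1,\qquad\text{and}\qquad \pi\cdot r>1\ \text{ for all }r\in\mathcal H(p)\text{ with }\hat r\succ_i p^i.$$
With expected utility, $p$ can be chosen PE.

This lottery is group envy-free by Theorem 5.1, with $\pi_j(x)=\pi(o,x_j)$ for $x\in o$. When there is only one division, the theorem gives the equal-income equilibria of HZ and of Becker, Brandt and Rammohan.

*Proof.* For $\alpha,\beta\in\Delta(N)$, let
$$F(p)=\Big\{(r^1,\dots,r^n)\in\mathcal H(p)^n:\sum_i\alpha_ir^i=\sum_j\beta_jz^j(p)\Big\}.$$
This polytope is nonempty, since every $r^i$ may equal $\sum_j\beta_jz^j(p)$. It is defined by a linear system in which $p$ enters only the right-hand side. By Hoffman (1952), the nonempty solution sets of such a system are Lipschitz in the right-hand side for the Hausdorff distance. The point of $F(p)$ nearest to a fixed vector is therefore continuous in $p$. In particular, every point of every $F(p)$ lies on a continuous selection.

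Take as objections all continuous selections $(r^{s,i}(\cdot))_i$, for all $\alpha^s,\beta^s\in\Delta(N)$, with $R_i^s(p)=\hat r^{s,i}(p)$. To settle a mixture $t$, choose $\gamma$ as in (6) and put
$$\tilde z^i=\sum_s t_s\alpha_i^sr^{s,i}(p)+D_i\sum_j\gamma_jz^j(p)+\kappa_iz^i(p)\ \in\ \mathcal H(p).$$
By (6), $\sum_i\tilde z^i=\sum_jz^j(p)$. The $(o,y)$ coordinate of this sum is $p(o)$ times the multiplicity of $y$ in $o$. When $p(o)>0$, splitting $\tilde z^i(o,y)/p(o)$ equally among the copies of $y$ gives a doubly stochastic matrix. Decomposing these matrices gives a lottery $b$ with $z^i(b)=\tilde z^i$, so (4) holds.

Proposition 4.4 now yields a wPE lottery $p$ at which no objection succeeds. With expected utility it can be taken in $\overline W=W$.

The sets $B_i=\{r\in\mathcal H(p):\hat r\succ_i p^i\}$ are convex and relatively open. If all are empty, take $\pi=0$. Otherwise, the convex hull of their union is disjoint from the convex hull of the $z^j(p)$, because no objection succeeds. Separation gives a vector $\pi$, nonconstant on $\mathcal H(p)$, and a number $w$ with
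$$\pi\cdot z^j(p)\le w\le\pi\cdot r\qquad\text{for all }j\text{ and all }r\in\textstyle\bigcup_iB_i.$$

Subtract a constant within each division so that its cheapest bundle has price zero, and adjust $w$ accordingly. Some bundle in a division of positive probability still has a positive price. Hence $nw\ge\pi\cdot\sum_jz^j(p)>0$, and we may scale so that $w=1$. Finally, any $r\in B_i$ stays in $B_i$ when mixed with a little of a holding of cost zero. Therefore $\pi\cdot r>1$. ∎

In this market the agents take the probabilities of the divisions as given. That restriction is needed.

*Example 3.* Two agents face the divisions $\{y_1,y_2\}$ and $\{y_3,y_4\}$. Their values for $(y_1,\dots,y_4)$ are $(0,1,4,1)$ and $(1,4,1,0)$. The allocations $(y_1,y_2)$ and $(y_3,y_4)$ give utilities $(0,4)$ and $(4,0)$, and the other two give $(1,1)$. A wPE lottery uses only the first two, and envy-freeness requires both to have positive probability.

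Agent 1 then holds some $y_1$ and prefers $y_4$, while agent 2 holds some $y_4$ and prefers $y_1$. If they could buy arbitrary lotteries at common bundle prices, one of them could improve at no extra cost.

### 5.2 Unequal entitlements

Assume **free disposal**: there is a bundle $\varnothing\in Y$ such that replacing any coordinate of a feasible allocation by $\varnothing$ preserves feasibility. A **partial claim** is a Borel map $k:X\to\mathbb R^n_+$ with $\sum_jk_j\le1$. With the remaining probability its holder receives $\varnothing$.

**Theorem 5.3.** Under the assumptions of Section 3 and free disposal, fix any entitlements $m\in\mathbb R^n_{++}$. There is a wPE lottery $p$ for which no admissible pair $(\alpha,\beta)$ with $\alpha\neq0$ and no partial claims satisfy both
$$\sum_i\alpha_ik^i(x)\le\beta\ \text{ for all }x,\qquad k^i[p]\succ_i p^i\ \text{ whenever }\alpha_i>0.$$
If $X$ is finite and agents have expected utility, $p$ can be chosen PE.

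*Proof.* Use these objections, with continuous partial claims, in the proof of Theorem 4.5. Let row $i$ of $Q(x)$ be $\sum_st_s\alpha_i^sk^{s,i}(x)+\kappa_ie_i$. All row and column sums are at most $1$, so $Q(x)$ is a convex combination of partial permutation matrices. The coefficients can be taken Borel as before.

Give $\varnothing$ to unmatched agents. The result is feasible by permutation invariance and free disposal. It satisfies (4) with $c^i$ the point mass at $\varnothing$. Steps 2 and 3 are unchanged, with $\Pi$ defined by the new constraints. ∎

For example, if $m_i\ge m_j+m_l$, agent $i$ does not prefer the right to choose between the bundles of $j$ and $l$ after the draw. With expected utility and $u_i(\varnothing)=0$, we also get $U_i(p^i)\ge\min(1,m_i/m_j)\,U_i(p^j)$.

### 5.3 Indivisible goods together with a cake

Groups can be allowed to re-cut a divisible resource. Let $(L,\Sigma,\nu)$ be a finite measure space, and let $C=\{f\in L^\infty(\nu):0\le f\le1\}$ carry the weak-* topology. An allocation is now a pair $(p,f)$ with $p\in\Delta(X)$, $f\in C^n$ and $\sum_jf_j=1$. Agent $i$ consumes $(p^i,f_i)$.

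**Theorem 5.4.** Let $X$ be as in Section 3, and let preferences be regular on $\Delta(Y)\times C$. There is a wPE allocation $(p,f)$ with the following property. There are no $\alpha,\beta\in\Delta(N)$, claims satisfying (1), and functions $\phi_{ij}\in C$ with $\sum_i\alpha_i\phi_{ij}=\beta_j$ for all $j$, such that
$$\Big(k^i[p],\ \sum_j\phi_{ij}f_j\Big)\succ_i(p^i,f_i)\quad\text{whenever }\alpha_i>0.$$

*Proof.* The sets of allocations and shares are convex, and they are compact by the Banach–Alaoglu theorem. We have $\sum_j\phi_{ij}f_j\in C$, and multiplication by a fixed bounded function is weak-* continuous. So the comparisons with continuous claims are objections.

Settle a mixture by the lottery from Step 1 of Theorem 4.5, together with the pieces
$$\tilde f_i=\sum_j\Big(\sum_st_s\alpha_i^s\phi^s_{ij}+D_i\gamma_j\Big)f_j+\kappa_if_i.$$
These are nonnegative and sum to $1$ by (6). Equation (4) holds with $c^i=\sum_j\gamma_j(p^j,f_j)$. Proposition 4.4 and Step 2 of Theorem 4.5 finish the proof. ∎

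For groups $S,T$ of equal size, this covers every division $(g_i)_{i\in S}$ of the pooled piece $f_T=\sum_{j\in T}f_j$. For $i\in S$ and $j\in T$, take $\phi_{ij}=g_i/f_T$ where $f_T>0$ and $\phi_{ij}=1/|S|$ elsewhere. Set all other $\phi_{ij}$ to zero.

### 5.4 Re-bundling indivisible goods

Let $\Omega$ be a finite set of goods, let $Y=2^\Omega$, and let $X$ consist of all $n$-tuples of disjoint bundles. Agents have expected utility, with monotone valuations $u_i$ and $u_i(\varnothing)=0$.

For nonempty $S,T\subset N$, a **re-bundling of $T$ for $S$** assigns to each $x$ a probability distribution over tuples $(y_i)_{i\in S}$ of disjoint subsets of $\bigcup_{j\in T}x_j$. We write $\mathbb E_p u_i(y_i)$ for the resulting expected utility when $x$ is drawn from $p$.

**Proposition 5.5.** For every $H>3$ there are three agents with monotone valuations over five goods for whom the following holds. At every envy-free and wPE lottery $p$, some re-bundling of $\{1,3\}$ for $\{1,2\}$ gives
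$$\mathbb E_pu_i(y_i)\ge\frac H3\,U_i(p^i)>0\qquad\text{for }i=1,2.$$

The proof is in the Appendix. The example relies on complementarities, which submodularity excludes. Write $u(B\mid B')=u(B\cup B')-u(B')$. If $u$ is monotone and submodular, then $u(B\mid B')$ is subadditive in $B$ and nonincreasing in $B'$.

**Theorem 5.6.** If all valuations are monotone and submodular, there is an envy-free and Pareto efficient lottery $p$ with the following property. For all nonempty $S,T\subset N$ and every re-bundling of $T$ for $S$, some $i\in S$ has
$$\mathbb E_pu_i(y_i)\le\Big(2+\frac{|T|}{|S|}\Big)U_i(p^i).$$

For comparison, the result of Freeman, Shah and Vaish (2020) gives the factor $|T|/|S|$ for additive valuations.

*Proof.* We apply Proposition 4.2. Put $\bar U_i(p)=\max_jU_i(p^j)$. There are two kinds of index.

- For $s=(i,j)$ with $i\ne j$, let $\alpha^s=e_i$, $\beta^s=e_j$ and $G_i^s(p)=U_i(p^j)-U_i(p^i)$.
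- For a re-bundling $s$ of $T$ for $S$, let $r_s=|S|/|T|$, $\alpha^s=\mathbf 1_S$ and $\beta^s=r_s\mathbf 1_T$. For $i\in S$, let
$$G_i^s(p)=r_s\big(\mathbb E_pu_i(y_i)-2\bar U_i(p)\big)-U_i(p^i).$$

All other $G_i^s$ are zero. These pairs are admissible and these functions are continuous.

Suppose that (3) holds. Proposition 4.2 then gives $p\in\overline W=W$, which is PE. The first kind of index shows that $p$ is envy-free, so $\bar U_i(p)=U_i(p^i)$. The second kind then gives the stated bound. It remains to verify (3) for a given lottery $p$ and mixture $t$.

*Step 1: a flow.* Take a network whose nodes are the agents, a source and a sink.

- For $s=(i,j)$, send flow $t_s$ from $i$ to $j$.
- For a re-bundling $s$ of $T$ for $S$, send $t_s$ from each $i\in S$ to the sink. Also send $t_sr_s$ from the source to each $j\in T$, along a separate arc labelled $s$.

So far agent $i$ has outflow $\alpha_i(t)$ and inflow $\beta_i(t)$. Add an unlabelled arc from the source to $i$ with flow $(\alpha_i(t)-\beta_i(t))^+$, and send a further $D_i(t)$ from $i$ to the sink. Flow is now conserved at every agent.

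*Step 2: cycles and paths.* Subtract weighted simple directed cycles until the remaining flow is acyclic. Let each agent $i$ independently draw a successor $\ell(i)$, with probabilities proportional to her remaining outgoing flows. If she has none, let $\ell(i)$ be the sink.

Starting from a source arc and following successors gives a random simple path to the sink. Give each such path a weight equal to its probability times the flow on its source arc. Whether the path reaches $i$ is independent of $\ell(i)$. By induction along a topological order, the paths through each arc therefore have total weight equal to its remaining flow. So the weighted cycles and paths together reproduce the original flow.

*Step 3: the new lottery.* Each cycle or path modifies an allocation $x$ as follows. Every agent on it exchanges her bundle for that of the next node, where $x_{\rm sink}=\varnothing$. On a path, this frees the bundle $x_j$ of the first agent $j$. If the source arc has a label $s$, draw $(y_i)_{i\in S}$ according to $s$ at $x$, and give each $i\in S$ the additional piece $y_i\cap x_j$. The resulting bundles are disjoint.

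Choose $\varepsilon>0$ so that $\varepsilon$ times the total weight is at most $1$. Draw $x$ from $p$. Independently, select each cycle or path with probability $\varepsilon$ times its weight, and select none with the remaining probability. Let $b$ be the distribution of the modified allocation.

*Step 4: utilities.* Ignore the additional pieces for the moment. By Step 2, agent $i$'s expected utility then changes by exactly
$$\varepsilon\Big[\sum_{j\ne i}t_{(i,j)}G_i^{(i,j)}(p)-\Big(\sum_{s:\,i\in S}t_s+D_i(t)\Big)U_i(p^i)\Big], \tag{7}$$
where the second sum runs over the re-bundlings whose receiving group contains $i$.

Now fix such a re-bundling $s$, of $T$ for $S$. Its arc into $j\in T$ is selected with probability $\varepsilon t_sr_s$. Conditional on this event, we may generate the outcome by drawing $\ell$ independently of $(x,y)$. The joint law of $(\ell,x,y)$ is the same for every $j$.

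Just before receiving her piece, agent $i$ holds $x_i$ or $x_{\ell(i)}$. The piece therefore adds at least $u_i(y_i\cap x_j\mid x_i\cup x_{\ell(i)})$ to her utility. Moreover,
$$\sum_{j\in T}u_i(y_i\cap x_j\mid x_i\cup x_{\ell(i)})\ \ge\ u_i(y_i\mid x_i\cup x_{\ell(i)})\ \ge\ u_i(y_i)-u_i(x_i)-u_i(x_{\ell(i)}).$$
Since $\ell$ is independent of $x$, the right side has expectation at least $\mathbb E_pu_i(y_i)-2\bar U_i(p)$.

The pieces from $s$ thus add at least $\varepsilon t_sr_s(\mathbb E_pu_i(y_i)-2\bar U_i(p))$ to (7). Summing over $s$ gives (3) with $M=1+\max_iu_i(\Omega)$. ∎

## 6. Conclusion

Compactness, permutation invariance and continuous convex preferences are enough to make weak efficiency compatible with fairness between all groups, provided that groups keep bundles intact. The resulting lotteries are supported by common prices and equal incomes in a market for contingent claims, including in economies where no ordinary market for bundles supports an envy-free and weakly efficient lottery.

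When groups may re-bundle, no constant factor is attainable for general monotone valuations. For monotone submodular valuations the factor 3 is attainable between groups of equal size. We do not know whether 3 is optimal, whether some constant works for subadditive valuations, or whether one lottery can always satisfy Theorems 4.5 and 5.6 together.

## References

Aubin, J.-P. (1979). *Mathematical Methods of Game and Economic Theory*. North-Holland.

Basile, A., M. G. Graziano and C. Tarantino (2016). Coalitional fairness with participation rates. CSEF Working Paper 442.

Becker, P., F. Brandt and S. Rammohan (2026). Efficient and envy-free random assignment beyond expected utility. arXiv:2606.13730.

Berliant, M., W. Thomson and K. Dunz (1992). On the fair division of a heterogeneous commodity. *Journal of Mathematical Economics* 21.

Bewley, T. (1972). Existence of equilibria in economies with infinitely many commodities. *Journal of Economic Theory* 4.

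Braverman, M. (2021). Optimization-friendly generic mechanisms without money. arXiv:2106.07752.

Budish, E., Y.-K. Che, F. Kojima and P. Milgrom (2013). Designing random allocation mechanisms: theory and applications. *American Economic Review* 103.

Caragiannis, I., K. A. Hansen and N. Rathi (2023). On the complexity of Pareto-optimal and envy-free lotteries. arXiv:2307.12605.

Cole, R. and Y. Tao (2021). On the existence of Pareto efficient and envy-free allocations. *Journal of Economic Theory* 193.

Conitzer, V., R. Freeman, N. Shah and J. W. Vaughan (2019). Group fairness for the allocation of indivisible goods. *AAAI*.

Echenique, F., A. Erlanson and A. Vakarova (2026). Fairness and incentives in combinatorial assignment. arXiv:2611.31557.

Echenique, F., A. Miralles and J. Zhang (2021). Fairness and efficiency for allocations with participation constraints. *Journal of Economic Theory* 195.

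Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences* 38.

Foley, D. (1967). Resource allocation and the public sector. *Yale Economic Essays* 7.

Freeman, R., N. Shah and R. Vaish (2020). Best of both worlds: ex-ante and ex-post fairness in resource allocation. arXiv:2005.14122.

Glicksberg, I. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3.

Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.

Hylland, A. and R. Zeckhauser (1979). The efficient allocation of individuals to positions. *Journal of Political Economy* 87.

Negishi, T. (1960). Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica* 12.

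Panchapakesan, S. and R. Vaish (2026). Best-of-both-worlds fair division via subsidies. arXiv:2610.14994.

Shafer, W. and H. Sonnenschein (1975). Equilibrium in abstract economies without ordered preferences. *Journal of Mathematical Economics* 2.

Vakarova, A. (2026). Existence and optimality of envy-free random allocations. arXiv:2605.28263.

Varian, H. (1974). Equity, envy, and efficiency. *Journal of Economic Theory* 9.

Yosida, K. and E. Hewitt (1952). Finitely additive measures. *Transactions of the American Mathematical Society* 72.

Zhou, L. (1992). Strictly fair allocations in large exchange economies. *Journal of Economic Theory* 57.

## Appendix

### Proof of Theorem 5.1

Suppose the prices exist. A violation of Definition 3.1 would give
$$1<\sum_i\alpha_i\langle\pi,k^i\rangle=\sum_j\beta_j\langle\pi,e_j\rangle\le1,$$
so $p$ is group envy-free.

For the converse we separate two convex sets, and then remove the finitely additive part of the prices by the method of Bewley (1972).

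*Step 1: separation.* Let $\mathcal A=\{k\in L^\infty(p;\mathbb R^n):\sum_jk_j=1\}$. Up to null sets, claims are the nonnegative elements of this closed affine space. Let $B_i$ be the set of claims with $k[p]\succ_i p^i$. It is convex, and it is open among claims in the $L^1(p)$ norm. If every $B_i$ is empty, take $\pi=0$.

Otherwise let $B$ be the convex hull of $\bigcup_iB_i$. It contains no constant $\beta\in\Delta(N)$. If it did, we would have (1) almost everywhere, and setting every claim equal to $\beta$ on the exceptional set would violate Definition 3.1.

The set $B$ has an interior point in $\mathcal A$ for the supremum norm, obtained by mixing any $k\in B_i$ with a little of the constant claim $(1/n,\dots,1/n)$. By the Hahn–Banach theorem there are a continuous linear functional $\varphi$, nonconstant on $\mathcal A$, and a number $w$ with
$$\varphi(e_j)\le w\le\varphi(k)\qquad\text{for all }j\text{ and all }k\in B.$$

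*Step 2: normalization.* Write $\varphi(k)=\sum_j\int k_j\,d\varphi_j$, where the $\varphi_j$ are bounded finitely additive measures that vanish on $p$-null sets. Subtracting their lattice infimum from each of them changes $\varphi$ by a constant on $\mathcal A$. So we may assume that $\varphi_j\ge0$ and $\bigwedge_j\varphi_j=0$. The latter means that for every $\delta>0$ there is a Borel partition $F_1,\dots,F_n$ of $X$ with
$$\sum_j\varphi_j(F_j)<\delta. \tag{8}$$
Since $\varphi$ is nonconstant on $\mathcal A$, some $\varphi_j(X)=\varphi(e_j)$ is positive. Hence $w>0$, and we scale so that $w=1$.

*Step 3: countably additive prices.* We use the following result of Yosida and Hewitt (1952). A nonnegative bounded finitely additive measure that vanishes on $p$-null sets is the sum of a measure with a nonnegative density in $L^1(p)$ and a nonnegative finitely additive measure concentrated on sets of arbitrarily small $p$-measure.

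Write $\varphi_j=\pi_jp+\psi_j$ accordingly. Choose Borel sets $E_l$ with $p(E_l)\to0$ and $\psi_j(X\setminus E_l)=0$ for all $j$ and $l$. Then $\langle\pi,e_j\rangle\le\varphi(e_j)\le1$, as required.

Fix $k\in B_i$, a number $\delta>0$, and a partition satisfying (8). Let $k'$ equal $k$ outside $E_l$ and equal $e_j$ on $E_l\cap F_j$. For large $l$ we have $k'\in B_i$, so
$$1\le\varphi(k')=\int_{X\setminus E_l}\pi\cdot k\,dp+\sum_j\varphi_j(E_l\cap F_j)\le\langle\pi,k\rangle+\delta.$$
Thus every $k\in B_i$ costs at least $1$.

By (8), $\min_j\pi_j=0$ almost everywhere, so some claim $k^0$ costs nothing. For small $\tau>0$, the claim $(1-\tau)k+\tau k^0$ still lies in $B_i$. Hence $\langle\pi,k\rangle\ge1/(1-\tau)>1$. ∎

### Proof of Proposition 5.5

The goods are the four cells of a $2\times2$ array and a fifth good $g$. An agent's value for a bundle is the largest applicable entry in the following table, or zero if none applies.

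| The bundle contains | Agent 1 | Agent 2 | Agent 3 |
|---|---|---|---|
| a column | $H$ | $H$ | $1$ |
| a row | $1$ | $1$ | $4$ |
| $g$ | $0$ | $1$ | $0$ |

Call a row or a column a *line*. If two agents hold lines, then both hold rows or both hold columns, and no cell is left over. If at most one agent holds a line, the utility vector is at most $(H,1,0)$, $(0,H,0)$ or $(0,1,4)$. It follows that every deterministic utility vector is coordinatewise at most one of the four below. Each of the four arises only in the way shown.

| Utilities | Allocation |
|---|---|
| $v_0=(1,1,4)$ | 1 and 3 hold rows, and 2 holds $g$ |
| $v_1=(0,H,1)$ | 2 and 3 hold columns |
| $v_2=(H,1,1)$ | 1 and 3 hold columns, and 2 holds $g$ |
| $v_3=(H,H,0)$ | 1 and 2 hold columns |

Let $p$ be envy-free and wPE, and let $q_l$ be the probability of $v_l$. By separation, there is a nonzero $\lambda\ge0$ such that every allocation in the support of $p$ maximizes $\sum_i\lambda_iu_i(x_i)$. We show that
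$$0<q_0\le U_i(p^i)\le3q_0\qquad\text{for }i=1,2. \tag{9}$$

*Case 1: $\lambda_3=0$.* The maximum is $H(\lambda_1+\lambda_2)$, so one of agents 1 and 2 always holds a column. By envy-freeness, so does the other. Agent 3 then has utility zero and envies them. This case is impossible.

*Case 2: $\lambda_3>0$ and $\lambda_1\lambda_2=0$.* If agent 3 holds no line, the utility vector is at most $v_3$. It is then strictly worse for $\lambda$ than $v_1$ (if $\lambda_1=0$) or $v_2$ (if $\lambda_2=0$). So agent 3 always holds a line.

Agent 1 then always values agent 3's bundle at least as much as her own, with equality only when she also holds a line. By envy-freeness she always does. Agent 2 is left with utility at most $1$, and values agent 1's bundle at $1$ if the lines are rows and at $H$ if they are columns. Envy-freeness forces $q_0=1$, which gives (9).

*Case 3: all $\lambda_i>0$.* Only $v_0,\dots,v_3$ occur. Agent 1 does not envy agent 3, so $q_3\ge q_1$. Agent 3 does not envy agent 1, so $q_1\ge q_3$. Hence $q_1=q_3$.

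Agent 2 prefers agent 1's bundle at $v_2$ and is indifferent at $v_0$ and $v_3$. So $q_2>0$ would imply $q_1=q_3>0$. Then $v_1,v_2,v_3$ would all be maximizers, which gives $\lambda_3=H\lambda_1=(H-1)\lambda_2$. But this implies
$$\lambda\cdot v_3=\Big(1+\frac H{H-1}\Big)\lambda_3<3\lambda_3<\lambda\cdot v_0,$$
a contradiction. Thus $q_2=0$.

Agent 1 does not envy agent 2, so $Hq_1\le q_0$. Since $q_0+2q_1=1$, we have $q_0>0$. Also $U_1(p^1)=q_0+Hq_1$ and $U_2(p^2)=q_0+2Hq_1$, which gives (9).

Whenever $v_0$ occurs, the goods of agents 1 and 3 can be re-bundled into two columns for agents 1 and 2. Each then has expected utility at least $Hq_0$, and the proposition follows from (9). ∎
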